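# Validation by two conditional moments identifies sufficient reductions of continuous covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dimension reduction methods based on the first two conditional moments of the covariates can overlook relevant directions. Their theory excludes this by assumption, through a coverage condition or through uniqueness of the root of an estimating equation. We show that the assumption can be dropped when the candidate model is validated in a model with one more direction. If the $p$ covariates have a density and finite variances, a subspace of dimension $k\le p-2$ is sufficient if and only if, for almost every added direction, the conditional variance of the covariates given the enlarged projection is unaffected by the response. This follows from an inequality, with sharp distribution-free constant $p-k-1$, that bounds a mutual information from above by a log-ratio of generalized variances. If $k\le p-3$ and the density is bounded, light-tailed and locally bounded away from zero on a convex support, one random direction exposes an insufficient subspace with probability one. If also the support is bounded and the link is smooth enough, a version of the validated information criterion consistently selects any structural dimension up to $p-2$ and estimates the central space at the root-$n$ rate. No linearity, coverage, uniqueness or rank condition is needed, and the covariate density need not be smooth.

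*Some key words*: Alexandrov–Fenchel inequality; Coverage condition; Dimension reduction; Estimating equation; Information criterion; Random projection; Structural dimension.

## 1. INTRODUCTION

Let $Y$ be a univariate response and $X$ a vector of $p$ covariates, and write $P_S$ for the orthogonal projection onto a subspace $S$ of $\mathbb R^p$. The subspace is sufficient if $Y$ and $X$ are independent given $P_SX$. Sufficient dimension reduction seeks the smallest such subspace, the central space $S_0$, and its dimension $d$, the structural dimension (Cook, 1998). These notions are unchanged by one-to-one transformations of $Y$, so we take $|Y|\le1$ throughout.

The best-known methods use the first two moments of $X$ given $Y$ (Li, 1991, 1992; Cook & Weisberg, 1991; Li & Wang, 2007). They rest on three assumptions. The linearity and constant variance conditions ensure that the directions found belong to $S_0$. The coverage condition ensures that none is missed. The usual sufficient conditions for coverage require every relevant direction to affect one of the two moments (Li & Wang, 2007). Even for normal covariates, the order of the moments needed depends on the link function and can be arbitrarily large. This remains true after conditioning on the relevant directions already found (Damian et al., 2025).

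Ma & Zhu (2012) removed the first two assumptions by working with the equations

$$
E\big([a(X)-E\{a(X)\mid P_SX\}]\,[g(Y,P_SX)-E\{g(Y,P_SX)\mid P_SX\}]\big)=0. \tag{1}
$$

Every sufficient subspace solves (1), but insufficient ones may do so too. To determine $d$, Ma & Zhang (2015) proposed adding an arbitrary direction to the fitted subspace and evaluating (1) at the enlargement. Their validated information criterion has since been adapted to other settings (Huling & Yu, 2022). Its consistency was proved under their Condition 5, that (1) has at most one root in each dimension up to $d$, which they relax to finitely many roots. This condition takes the place of coverage. They also remark that one arbitrary direction will serve whether or not the condition holds. For general $a$ and $g$, however, every enlargement of an insufficient subspace can be a root; see § 5.

A different response to the coverage problem is to abandon low-order moments. One can use a class of functions of $X$ rich enough to determine a distribution (Bierens, 1990; Zhu & Zeng, 2006; Fukumizu et al., 2009). One can also fit the conditional distribution of $Y$ nonparametrically (Xia, 2007), and then select $d$ by crossvalidation under smoothness conditions on both the link and the covariate density (Wang & Xia, 2008; Huang & Chiang, 2017). These approaches leave open what the two moments can identify, and what is established when a model passes validation.

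We show that, for continuous covariates, validation by two moments is a complete check of sufficiency. Theorem 1 proves this for every link and every covariate density with finite variances, provided that the enlarged space is a proper subspace. It also gives a sharp inequality. Under further mild conditions on the density, Theorem 2 shows that one random direction, one covariate and its square are enough. Theorem 3 uses these results to obtain selection consistency and root-$n$ estimation for smooth links, with no identification assumption.

## 2. VALIDATED INFORMATION CRITERION WITH TWO MOMENTS

From now on, $a(x)$ is the vector of all monomials of degrees one and two in $x$. Norms are Euclidean or Frobenius. Call a subspace $T$ balanced if, almost surely,

$$
E(X\mid Y,P_TX)=E(X\mid P_TX),\qquad \operatorname{var}(X\mid Y,P_TX)=\operatorname{var}(X\mid P_TX). \tag{2}
$$

The second equality implies the first, by the law of total variance. Thus $T$ is balanced exactly when it solves (1) for all bounded $g$. For a candidate subspace $S$ of dimension $k$, let $S_v=S+\operatorname{span}(v)$. If $S$ is sufficient, then every $S_v$ is sufficient and hence balanced. Our concern is the converse.

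An informal calculation shows why it might hold. Take $k=0$ and $p=2$, and suppose that all functions are smooth. Let $A_j(\tau,t)$ be the density of $X_1+\tau X_2$ at $t$, multiplied by $E(X_2^j\mid X_1+\tau X_2=t)$. For any distribution, $\partial_\tau A_j+\partial_tA_{j+1}=0$. Put $m=\operatorname{pr}(Y\le y\mid X_1+\tau X_2=t)$. Under (2), the analogues of $A_0,A_1,A_2$ on the event $Y\le y$ are $mA_0,mA_1,mA_2$, and they obey the same equations. Subtraction gives

$$
A_0\,\partial_\tau m+A_1\,\partial_tm=0,\qquad A_1\,\partial_\tau m+A_2\,\partial_tm=0. \tag{3}
$$

The determinant $A_0A_2-A_1^2$ is a positive multiple of a conditional variance, so $m$ is constant. Hence $Y$ is independent of each projection, and therefore of $X$. The conditional mean alone would give only the first equation in (3), which has nonconstant solutions.

To turn (2) into finitely many equations, we use $v$ both as the added direction and as a frequency. For $\theta=(\omega,v)\in\mathbb R^{p+1}$, let

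$$
\psi(S;\theta)=E\big([a(X)-E\{a(X)\mid P_{S_v}X\}]\exp\{\mathrm i(\omega Y+v^{\mathrm T}X)\}\big). \tag{4}
$$

This is the left-hand side of (1) at $S_v$. The factor $\exp(\mathrm iv^{\mathrm T}X)$ is a function of the conditioning variables, so the remaining directions are examined only through quadratics.

Given $n$ independent observations, let $\mathbf a$ be the matrix with rows $a(X_i)^{\mathrm T}$, and let $\mathbf g_\theta$ have entries $\exp\{\mathrm i(\omega Y_i+v^{\mathrm T}X_i)\}$. For $T$ of dimension $l\ge1$, let $\Pi_T$ be the hat matrix of least squares regression on the polynomials in $P_TX_i$ of degree at most $\nu=\lfloor(n/\log^2n)^{1/l}\rfloor$. Draw $\theta_1,\ldots,\theta_J$ independently and uniformly from the unit ball, independently of the data, and set

$$
\hat\psi(S;\theta)=n^{-1}\mathbf a^{\mathrm T}(I-\Pi_{S_v})\mathbf g_\theta,\qquad Q_n(S)=J^{-1}\sum_{j=1}^J\|\hat\psi(S;\theta_j)\|^2 .
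$$

For estimates $\hat S_k$ of dimensions $k=0,\ldots,p-2$, define

$$
\mathrm{VIC}(k)=nQ_n(\hat S_k)+pk\log n,\qquad \hat d=\arg\min_k\mathrm{VIC}(k). \tag{5}
$$

The form and penalty of (5) are those of Ma & Zhang (2015). We have fixed the estimating function, randomized the directions and replaced kernel smoothing by least squares.

## 3. EXHAUSTIVENESS OF VALIDATION

The population results use the following conditions.

*Condition* 1. The vector $X$ has a Lebesgue density $f$, and $E\|X\|^2<\infty$.

*Condition* 2. The density is bounded, vanishes outside an open convex set $\mathcal X$, and is bounded away from zero on compact subsets of $\mathcal X$. Also, $E\exp(c\|X\|)<\infty$ for some $c>0$.

Neither condition restricts the regression of $Y$ on $X$ or requires $f$ to be continuous. Under Condition 2 the central space exists (Cook, 1998, Proposition 6.4).

Our inequality uses a particular random enlargement. Put $q=p-k$ and draw $Z=P_SX$. On the $q$-dimensional affine space $Z+S^\perp$, draw points $U_0,\ldots,U_q$ with joint density proportional to

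$$
\operatorname{vol}(u_0,\ldots,u_q)\,f(u_0)\cdots f(u_q),
$$

where vol is the volume of the simplex with these vertices. Let $H$ be the affine hull of $U_1,\ldots,U_q$. Then $H$ is a level set of $x\mapsto P_{S_v}x$, where $v\in S^\perp$ is normal to $H$. It therefore specifies both an enlargement and a value of the enlarged projection.

Given $H$, draw $X^*$ from the density proportional to $f$ on $H$, and draw $Y^*$ from the distribution of $Y$ given $X=X^*$. Write $\mathcal I$ for mutual information, and compute determinants of variance matrices within $H$.

THEOREM 1. *Suppose that Condition 1 holds and that $S$ has dimension $k\le p-2$. Then*

$$
(p-k-1)\,\mathcal I(Y^*;H\mid Z)\le E\left\{\log\frac{\det\operatorname{var}(X^*\mid H)}{\det\operatorname{var}(X^*\mid Y^*,H)}\right\}, \tag{6}
$$

*where infinite values are allowed. The constant is the largest possible for every $p$ and $k$. The left-hand side is zero if and only if $S$ is sufficient. Consequently, $S$ is sufficient if and only if $S_v$ is balanced for almost every $v$.*

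All proofs are in the Appendix. The right-hand side of (6) is a conditional version of the normal likelihood ratio criterion of Cook & Forzani (2009). It involves only variances within $H$, whereas the left-hand side measures all dependence between the response and $H$ given $Z$. Conditional variances ordinarily give lower bounds on information, by maximum entropy arguments (Bowsher & Voliotis, 2014). Here they give an upper bound, with a constant that depends on neither the design nor the link.

The proof uses the connection between random simplices and zonoids (Vitale, 1991; Koshevoy & Mosler, 1998). Geometrically, balance says that certain zonoids have proportional curvatures. The result is thus related to the fact that a closed surface with only umbilical points is a sphere, and to integral inequalities of that type (De Lellis & Topping, 2012; Ge et al., 2013).

Theorem 1 shows that an insufficient subspace fails validation for a set of directions of positive measure. The next result shows that it fails for almost all of them.

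THEOREM 2. *Suppose that Conditions 1 and 2 hold, and that $S$ has dimension $k\le p-3$ and is not sufficient. Fix any $b\notin S$. Then, for almost every $v$, the mean and variance of $b^{\mathrm T}X$ given $(Y,P_{S_v}X)$ are not both almost surely equal to those given $P_{S_v}X$. Moreover, $\psi(S;\theta)\ne0$ for almost every $\theta\in\mathbb R^{p+1}$.*

The derivatives in (3) need not be assumed, because integration over hyperplanes supplies them. This effect is known in kinetic theory as velocity averaging (Golse et al., 1988). The passage from sets of positive measure to all frequencies follows Bierens (1990) and Cuesta-Albertos et al. (2007). We do not know whether Theorem 2 holds for $k=p-2$.

Both theorems extend to the central mean space of a bounded response. One applies them to a binary response with success probability $\{1+E(Y\mid X)\}/2$, and replaces $\exp(\mathrm i\omega Y)$ in (4) by $Y$.

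## 4. SELECTION CONSISTENCY

Write $P_0=P_{S_0}$. The sample results need one more condition.

*Condition* 3. The set $\mathcal X$ is bounded, and $E\{\exp(\mathrm i\omega Y)\mid X\}=G_\omega(X)$ for functions with $G_\omega(x)=G_\omega(P_0x)$. The family $\{G_\omega:|\omega|\le1\}$ is bounded in the Hölder space $C^s(\mathbb R^p)$ for some $s>\max\{1,(d+1)/2\}$.

The order $(d+1)/2$ also appears in Ma & Zhang (2015). Here it applies only to the true link. No smoothness is required of the covariate density, of conditional moments of $X$, or of regressions under misspecified models.

Let $\mathcal G_{n,k}$ be a maximal set of $k$-dimensional subspaces whose projection matrices are at least $n^{-1/2}$ apart. Rounding an estimator to this set does not affect its root-$n$ consistency; this is Le Cam's discretization device.

THEOREM 3. *Suppose that Conditions 1–3 hold and that $d\le p-2$. Let $n\to\infty$.*

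(i) *Let $\hat S$ be any estimator of fixed dimension $k\le p-3$ computed without the $\theta_j$. For any $J\ge1$, $\epsilon>0$ and $\delta_n\to0$,*

$$
\operatorname{pr}\{Q_n(\hat S)\le\delta_n,\ \|(I-P_{\hat S})P_0\|\ge\epsilon\}\to0 .
$$

(ii) *Let $J\ge1$, and let the $\hat S_k$ be computed without the $\theta_j$. If $\hat S_d\in\mathcal G_{n,d}$ is root-$n$ consistent, then $\operatorname{pr}(\hat d=d)\to1$, however the other $\hat S_k$ behave.*

(iii) *Let $J\to\infty$ at any rate, and let $\hat S_k$ minimize $Q_n$ over $\mathcal G_{n,k}$. Then $\operatorname{pr}(\hat d=d)\to1$ and $\|P_{\hat S_{\hat d}}-P_0\|=O_{\mathrm p}(n^{-1/2})$.*

By part (i), a single random direction checks the output of any algorithm, including one that may have stopped at a spurious root. Part (ii) covers the use of the criterion with an existing estimator. Part (iii) needs no such estimator: both uniqueness of the minimizer and the rank condition behind the root-$n$ rate are proved.

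The results concern a fixed distribution and fixed $p$, and make no claim about the cost of the minimization in (iii). The restriction $d\le p-2$ can always be met by appending two independent uniform covariates.

## 5. EXAMPLES

The first example shows that both the enlargement and the factor $\exp(\mathrm iv^{\mathrm T}X)$ are needed. Let $X\sim N(0,I_p)$ and let $Y$ be binary, with

$$
\operatorname{pr}(Y=1\mid X)=\tfrac12+c\sum_{j=1}^dh(X_j),\qquad h(t)=\sin t-\tfrac12e^{3/2}\sin2t,
$$

for a small $c>0$. The structural dimension is $d$, and each $h(X_j)$ is orthogonal to all quadratics in $X$. The span of the first $k<d$ coordinates is therefore balanced but insufficient. Moreover, $a(X)-E\{a(X)\mid P_TX\}$ is a centred quadratic for every $T$. If $g$ depends on $Y$ alone, then every subspace solves (1), and validation detects nothing. In contrast, (4) is nonzero almost everywhere at each insufficient subspace of dimension at most $p-3$.

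The second example shows that one moment is not enough. Let $X\sim N(0,I_p)$, and let $Y$ depend on $X$ nontrivially and only through $\|(I-P_S)X\|$. For any $T\supset S$, the reflection $x\mapsto2P_Tx-x$ preserves $P_Tx$ and the distribution of $(X,Y)$. Hence $E(X\mid Y,P_TX)=P_TX$. With linear $a$, every enlargement of the insufficient subspace $S$ solves (1) for every $g$.

Finally, some restrictions on $k$ and $X$ are unavoidable. If $k=p-1$, or if $X$ has finite support, then $P_{S_v}X$ determines $X$ for almost every $v$, and (2) is automatic. If $X$ is uniform on two disjoint closed balls and $Y$ labels the ball, then $\operatorname{span}(v)$ is balanced for an open set of $v$. Theorem 2 thus needs a condition on the support, although Theorem 1 does not.

## APPENDIX

### *Proof of Theorem* 1

We condition on $Z=z$ and identify $z+S^\perp$ with $\mathbb R^q$. In this proof and the next, $f$ denotes the conditional density, which has finite second moments for almost every $z$. It suffices to prove (6) for each such $z$ and then integrate.

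Let $\mathrm dH=\mathrm dw\,\mathrm dt$ be the invariant measure on hyperplanes $H=\{u:w^{\mathrm T}u=t\}$, where $\|w\|=1$. When $\int_Hf>0$, let $E_H$ denote expectation under the normalized restriction of $f$ to $H$. For almost every such $H$, this distribution has a mean $\mu_H$ and a nonsingular variance $\Sigma_H$ in orthonormal coordinates on $H$. For bounded $r$, define

$$
e_H(u)=\begin{pmatrix}1\\ \Sigma_H^{-1/2}(u-\mu_H)\end{pmatrix}\in\mathbb R^q,\qquad W_H(r)=E_H(r\,e_He_H^{\mathrm T}).
$$

In particular, $W_H(1)=I_q$.

LEMMA A1. *The distribution of $H$ is equivalent to $\mathrm dH$ restricted to $\{H:\int_Hf>0\}$. For measurable $r$ with $0\le r\le1$,*

$$
E\det W_H(r)\le\{q^{-1}E\operatorname{tr}W_H(r)\}^q. \tag{A1}
$$

*Proof.* The affine Blaschke–Petkantschin formula (Schneider & Weil, 2008, Theorem 7.2.7) states that, for measurable $F\ge0$,

$$
\int_{(\mathbb R^q)^q}F=c_q\int\!\!\int_{H^q}F(u_1,\ldots,u_q)\operatorname{vol}(u_1,\ldots,u_q)\,\mathrm du_1\cdots\mathrm du_q\,\mathrm dH,
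$$

where the volume is $(q-1)$-dimensional. Also,

$$
\operatorname{vol}(u_0,\ldots,u_q)=q^{-1}\operatorname{dist}(u_0,H)\operatorname{vol}(u_1,\ldots,u_q).
$$

The joint density of $(H,U_1,\ldots,U_q)$ is therefore proportional to

$$
\Big\{\int\operatorname{dist}(u,H)f(u)\,\mathrm du\Big\}\operatorname{vol}(u_1,\ldots,u_q)^2\prod_{i=1}^qf(u_i).
$$

This proves the first assertion.

On $H$, the volume is proportional to $|\det\{e_H(u_1),\ldots,e_H(u_q)\}|$. Expanding the squared determinant over pairs of permutations gives Andréief's identity

$$
E\Big[\prod_{i=1}^q\{1+\epsilon r(U_i)\}\ \Big|\ H\Big]=\det\{I_q+\epsilon W_H(r)\}.
$$

Put $V_0=1$ and $V_j=E\{r(U_1)\cdots r(U_j)\}$. Comparing coefficients of $\epsilon$ and $\epsilon^q$ yields $qV_1=E\operatorname{tr}W_H(r)$ and $V_q=E\det W_H(r)$.

Let $K_r\subset\mathbb R^{q+1}$ be the zonoid with support function $\xi\mapsto\int|(1,u^{\mathrm T})\xi|\,r(u)f(u)\,\mathrm du$. The mixed volume of $K_{r_0},\ldots,K_{r_q}$ is a constant multiple of

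$$
\int\operatorname{vol}(u_0,\ldots,u_q)\prod_{i=0}^q r_i(u_i)f(u_i)\,\mathrm du_i
$$

(Schneider, 2014, Theorem 5.3.2). Thus, up to a factor free of $j$, $V_j$ is the mixed volume of $j$ copies of $K_r$ and $q+1-j$ copies of $K_1$.

The Alexandrov–Fenchel inequality (Schneider, 2014, Theorem 7.3.1) states that mixed volumes of convex bodies satisfy $V(K,L,\mathcal C)^2\ge V(K,K,\mathcal C)V(L,L,\mathcal C)$, where $\mathcal C$ lists the remaining bodies. Hence $V_j^2\ge V_{j-1}V_{j+1}$. If $rf=0$ almost everywhere, (A1) is trivial. Otherwise all the $V_j$ are positive and $V_{j+1}/V_j$ is nonincreasing, so $V_q\le V_1^q$. ∎

Suppose first that $Y$ takes finitely many values. For a value $y$, put

$$
r_y(u)=\operatorname{pr}(Y=y\mid X=u),\qquad W_y=W_H(r_y),\qquad m_y=E_Hr_y,\qquad\pi_y=Em_y .
$$

Values with $\pi_y=0$ may be discarded. Let $E_y$ denote expectation over $H$ given $Y^*=y$, which corresponds to the weight $m_y/\pi_y$. Let $\rho_y=\det\operatorname{var}(X^*\mid Y^*=y,H)/\det\Sigma_H$. Taking a Schur complement gives $\det W_y=m_y^q\rho_y$. The positive part of $\log\rho_y$ is $E_y$-integrable, because $\log\rho_y\le\operatorname{tr}W_y/m_y$. By Jensen's inequality,

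$$
\log E\det W_y=\log E_y(\pi_ym_y^{q-1}\rho_y)\ge q\log\pi_y+(q-1)E_y\log(m_y/\pi_y)+E_y\log\rho_y .
$$

On the other hand, (A1) and $\log x\le x-1$ give

$$
\log E\det W_y\le q\log\pi_y+\pi_y^{-1}E\operatorname{tr}W_y-q .
$$

Combine these bounds, multiply by $\pi_y$ and sum over $y$. Since $\sum_yW_y=I_q$, the trace terms cancel against $q$, leaving

$$
(q-1)\sum_y\pi_yE_y\log(m_y/\pi_y)\le-\sum_y\pi_yE_y\log\rho_y .
$$

This is (6).

For general $Y$, let $Y_j^*$ be the cell containing $Y^*$ in the $j$th dyadic partition of $[-1,1]$. Then $\mathcal I(Y_j^*;H)$ increases to $\mathcal I(Y^*;H)$. In the positive semidefinite order,

$$
\operatorname{var}(X^*\mid Y_j^*,H)\ge E\{\operatorname{var}(X^*\mid Y^*,H)\mid Y_j^*,H\}.
$$

Since $\log\det$ is increasing and concave, the right-hand side of (6) for $Y_j^*$ is at most that for $Y^*$. Letting $j\to\infty$ proves (6).

If $S$ is sufficient, the information is clearly zero. Conversely, suppose that it is zero, and let $r(u)=\operatorname{pr}(Y\le y\mid X=u)$ for rational $y$. For almost every $z$, $E_Hr$ is almost surely a constant $\pi$. By Lemma A1, $\int_H(r-\pi)f=0$ for almost every $H$. The Fourier transform of $(r-\pi)f$ then vanishes, so $r=\pi$ almost surely. Thus $S$ is sufficient.

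If $S_v$ is balanced for almost every $v$, then Fubini's theorem and Lemma A1 show that the right-hand side of (6) is zero. This gives the last assertion of the theorem.

It remains to prove sharpness. Let $X$ be standard normal, and let $Y$ be binary with success probability $1/2+\epsilon r(u)$, where $r$ is the indicator of $\|u\|\le\delta$. Write $W=W_H(r)$ and $m=E_Hr$. Then $m_y=1/2\pm\epsilon m$ and $W_y/m_y=I_q\pm\epsilon(W-mI_q)/m_y$. Taylor expansion as $\epsilon\to0$ gives

$$
\mathcal I(Y^*;H)=2\epsilon^2\operatorname{var}(m)+O(\epsilon^3),\qquad -\sum_y\pi_yE_y\log\rho_y=2\epsilon^2E\|W-mI_q\|^2+O(\epsilon^3).
$$

Here $\Sigma_H=I_{q-1}$, and $\mu_H$ is the point of $H$ nearest the origin. Hence $\|u-\mu_H\|\le\delta$ for all $u\in H$ with $r(u)=1$. It follows that $W=m\{\operatorname{diag}(1,0,\ldots,0)+O(\delta)\}$ and $\|W-mI_q\|^2=m^2\{q-1+O(\delta)\}$. Also, $(Em)^2\le E(m^2)\operatorname{pr}(m>0)=o\{E(m^2)\}$ as $\delta\to0$. The ratio of the right-hand side of (6) to the information therefore tends to $q-1$ as first $\epsilon\to0$ and then $\delta\to0$. ∎

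### *Proof of Theorem* 2

Choose $y$ such that $r(X)=\operatorname{pr}(Y\le y\mid X)$ is not almost surely a function of $Z$. Take orthonormal coordinates $u=(u_1,u')$ on $S^\perp$ such that $u_2$ is proportional to $b^{\mathrm T}(I-P_S)x$. For almost every $v$, conditioning on $P_{S_v}X$ is the same as conditioning on $Z$ and $u_1+\tau^{\mathrm T}u'$, for some $\tau\in\mathbb R^{q-1}$.

Suppose that the first assertion fails. Then the conditional covariances of $r$ with $u_2$ and with $u_2^2$ vanish almost surely for all $\tau$ in a set $\mathcal E$ of positive measure. Fix $Z=z$, and define

$$
R\phi(\tau,t)=\int\phi(t-\tau^{\mathrm T}u',u')\,\mathrm du',\qquad A_j=R(u_2^jf),\qquad B_j=R(u_2^jrf).
$$

For almost every $z$, the conditional density $f$ is bounded and has an exponential moment, and Fubini's theorem gives

$$
A_0B_j-A_jB_0=0\quad\text{almost everywhere on }\mathcal E\times\mathbb R\qquad(j=1,2). \tag{A2}
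$$

We first show that these functions have weak derivatives. Suppose that $(1+\|u\|)\phi\in L^1\cap L^2$. The Fourier transform of $R\phi(\tau,\cdot)$ at $\lambda$ is $\hat\phi(\lambda,\lambda\tau)$, and a change of variables gives

$$
\iint|\lambda|^{q-1}|\hat\phi(\lambda,\lambda\tau)|^2\,\mathrm d\tau\,\mathrm d\lambda=\|\hat\phi\|_2^2<\infty .
$$

Since $\hat\phi$ is bounded and $q\ge3$, Plancherel's theorem shows that $R\phi$ and $\partial_tR\phi$ are locally square integrable. The same argument applies to each $u_j\phi$. For a test function $\chi$, the integral over $\tau$ of $\partial\{\chi(\tau,u_1+\tau^{\mathrm T}u')\}/\partial\tau_j$ is zero. Integrating this identity against $\phi(u)$ gives, in the sense of distributions,

$$
\partial_{\tau_j}R\phi+\partial_tR(u_{j+1}\phi)=0. \tag{A3}
$$

Hence $R\phi$ belongs locally to the Sobolev space $W^{1,2}$. This applies to $A_j$ and $B_j$ for $j=0,1,2$.

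The left-hand side of (A2) is therefore locally in $W^{1,1}$ and obeys the product rule. The weak gradient of such a function is zero almost everywhere on the set where the function is zero (Gilbarg & Trudinger, 2001, Lemma 7.7).

On $\Omega=\{(\tau,t):\tau\in\mathcal E,\ A_0>0\}$, put $m=B_0/A_0$. For $\partial\in\{\partial_{\tau_1},\partial_t\}$, define $\partial m$ to be $(\partial B_0-m\,\partial A_0)/A_0$. Differentiating (A2) then gives

$$
\partial B_j=m\,\partial A_j+A_j\,\partial m\qquad(j=0,1,2)
$$

almost everywhere on $\Omega$. Both $(A_j)$ and $(B_j)$ satisfy (A3), so

$$
A_j\,\partial_{\tau_1}m+A_{j+1}\,\partial_tm=0\qquad(j=0,1).
$$

The conditional distribution of $u_2$ has a density, so $A_0A_2-A_1^2>0$. Thus $\partial_tm=0$ almost everywhere on $\Omega$.

For almost every $\tau$, the functions $A_0(\tau,\cdot)$ and $B_0(\tau,\cdot)$ have locally absolutely continuous versions. By Condition 2, $A_0(\tau,\cdot)$ is locally bounded away from zero on an open interval and vanishes outside it. For almost every $\tau\in\mathcal E$, therefore, $m(\tau,\cdot)$ is constant on that interval. Integration over $t$ shows that the constant is $\bar r=\int rf$.

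The Fourier transform of $(r-\bar r)f$ consequently vanishes at $(\lambda,\lambda\tau)$ for all $\lambda$ and almost all $\tau\in\mathcal E$. These points form a set of positive measure. The transform is real analytic, by the exponential moment, and so it vanishes identically. Thus $r(X)$ is almost surely a function of $Z$, a contradiction.

For the second assertion, fix a subspace $T$ and define, on $\mathbb R\times T$,

$$
\Psi_T(\omega,\xi)=E\big([a(X)-E\{a(X)\mid P_TX\}]\exp\{\mathrm i(\omega Y+\xi^{\mathrm T}X)\}\big). \tag{A4}
$$

This function is real analytic, by Condition 2, the Cauchy–Schwarz inequality and boundedness of $Y$. By uniqueness of Fourier transforms, it is identically zero if and only if $T$ is balanced. Otherwise it is nonzero almost everywhere. Write $v=v_1+\lambda w$, with $v_1\in S$, $\lambda>0$ and $w$ a unit vector in $S^\perp$. Then $\psi(S;\theta)=\Psi_{S_w}(\omega,v_1+\lambda w)$. We have shown that $S_w$ is not balanced for almost every $w$, so Fubini's theorem completes the proof. ∎

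### *Proof of Theorem* 3

We begin with a uniform law for least squares residuals. For a function $\phi$ of $(x,y)$, write $\boldsymbol\phi$ for the vector of its values in the sample.

LEMMA A2. *Let $\mathcal F$ be a family of bounded measurable functions on $\mathcal X\times[-1,1]$ that is relatively compact in the supremum norm. Uniformly over $\phi,\chi\in\mathcal F$ and subspaces $T$ of a given dimension $l\ge1$,*

$$
n^{-1}\boldsymbol\phi^{\mathrm T}(I-\Pi_T)\boldsymbol\chi=E\operatorname{cov}(\phi,\chi\mid P_TX)+o_{\mathrm p}(1).
$$

*The limit is continuous in $T$.*

*Proof.* Both forms are symmetric, bilinear and bounded by a constant times $\|\phi\|_\infty\|\chi\|_\infty$. By a finite covering and polarization, it suffices to consider one real function $\phi=\chi$ with $|\phi|\le1$. Denote the sample and population quantities by $\hat\sigma^2(T)$ and $\sigma^2(T)$.

To prove continuity, write $T=OT_1$ with $O$ orthogonal. Then $\sigma^2(T)=E\phi^2-\int B_O^2/A_O$. Here $A_O$ and $B_O$ are the integrals of $f(Ox)$ and $f(Ox)E(\phi\mid X=Ox)$ over translates of $T_1^\perp$, and $f$ is again the density of $X$. Both depend continuously on $O$ in $L^1$. Continuity follows because $(A,B)\mapsto B^2/A$, with $0/0=0$, is Lipschitz on $\{|B|\le A\}$.

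For each $T_1$ and $\epsilon>0$, there is a polynomial $h$ with $E\{\phi-h(P_{T_1}X)\}^2<\sigma^2(T_1)+\epsilon$. For $T$ near $T_1$, the function $h(P_Tx)$ is uniformly close to $h(P_{T_1}x)$ on $\mathcal X$. Since $\nu\to\infty$, compactness and the law of large numbers give $\hat\sigma^2(T)\le\sigma^2(T)+o_{\mathrm p}(1)$ uniformly.

For the reverse inequality, truncate the fitted polynomial at $\pm1$, which cannot increase its squared error. The functions $h(\gamma^{\mathrm T}x)$, with $\gamma\in\mathbb R^{p\times l}$ and $h$ of degree at most $\nu$, are polynomials of degree at most $\nu+1$ in $O(\nu^l)$ parameters. Their subgraphs, and those of their truncations, thus have Vapnik–Chervonenkis dimension $V=O(\nu^l\log\nu)=o(n)$ (Anthony & Bartlett, 1999, Theorem 8.3). Over the truncated class, sample and population mean squared errors differ uniformly by $O_{\mathrm p}\{(V/n)^{1/2}\}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Any function of $P_TX$ has population mean squared error at least $\sigma^2(T)$, which proves the lemma. ∎

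Lemma A2 gives

$$
\sup_{S,\theta}\|\hat\psi(S;\theta)-\psi(S;\theta)\|=o_{\mathrm p}(1), \tag{A5}
$$

where $\|\theta\|\le1$ and $v\notin S$. It also shows that the bounded function $\psi(\cdot\,;\theta)$ is continuous at each $S$ not containing $v$.

*Part* (i). The set $\mathcal K$ of $k$-dimensional subspaces with $\|(I-P_S)P_0\|\ge\epsilon$ is compact and contains no sufficient subspace. On $\mathcal K$, the continuous functions $S\mapsto E_\theta\exp\{-M\|\psi(S;\theta)\|^2\}$ decrease to zero as $M\to\infty$, by Theorem 2. The convergence is uniform, by Dini's theorem. Conditioning on $\hat S$ and applying the Markov and Jensen inequalities gives

$$
\operatorname{pr}\Big\{\hat S\in\mathcal K,\ J^{-1}\sum_j\|\psi(\hat S;\theta_j)\|^2\le M^{-1}\Big\}\le e\sup_{S\in\mathcal K}E_\theta\exp\{-M\|\psi(S;\theta)\|^2\}.
$$

Together with (A5), this proves (i).

*Part* (ii). Write $\mathbf g_\theta=\bar{\mathbf g}_\theta+\boldsymbol\varepsilon_\theta$, where $\bar g_\theta(x)=\exp(\mathrm iv^{\mathrm T}x)G_\omega(x)$. Define

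$$
N(S)^2=J^{-1}\sum_j\|n^{-1}\mathbf a^{\mathrm T}(I-\Pi_{S_{v_j}})\boldsymbol\varepsilon_{\theta_j}\|^2 .
$$

Given the covariates and $\theta$, the entries of $\boldsymbol\varepsilon_\theta$ are independent, centred and bounded. Each column of $(I-\Pi_{S_v})\mathbf a$ has norm $O(n^{1/2})$. The Hoeffding and Jensen inequalities therefore give, for every nonrandom $S$ and $\kappa\ge2$,

$$
E\{N(S)^\kappa\}\le C_\kappa n^{-\kappa/2}. \tag{A6}
$$

Let $S$ have dimension $d$, and put $\Delta=(I-P_S)P_0$, so that $\|P_S-P_0\|^2=2\|\Delta\|^2$. Since $G_\omega(P_Sx)=G_\omega(P_0x-\Delta^{\mathrm T}x)$, Taylor expansion gives

$$
G_\omega(x)=G_\omega(P_Sx)+x^{\mathrm T}\Delta\nabla G_\omega(x)+O(\|\Delta\|^{\min(s,2)}).
$$

The function $\exp(\mathrm iv^{\mathrm T}x)G_\omega(P_Sx)$ depends only on $P_{S_v}x$ and has bounded $C^s$ norm. By Jackson's theorem (Timan, 1963, § 5.3), it is uniformly within $O(\nu^{-s})$ on $\mathcal X$ of a polynomial of degree $\nu$ in $P_{S_v}x$. Such polynomials are annihilated by $I-\Pi_{S_v}$, and $\nu^{-s}=o(n^{-1/2})$ by Condition 3.

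For a $p\times p$ matrix $D$, let

$$
L(S,D;\theta)=E\operatorname{cov}\{a(X),\ \exp(\mathrm iv^{\mathrm T}X)X^{\mathrm T}D\nabla G_\omega(X)\mid P_{S_v}X\},
$$

where the covariance is bilinear. For $\|D\|=1$ and $\|\theta\|\le1$, the functions in its second argument form a relatively compact family, because $s>1$. Lemma A2 then yields, uniformly in $S$ and $\theta$,

$$
n^{-1}\mathbf a^{\mathrm T}(I-\Pi_{S_v})\bar{\mathbf g}_\theta=L(S,\Delta;\theta)+o_{\mathrm p}(1)\|\Delta\|+O(\|\Delta\|^{\min(s,2)})+o(n^{-1/2}). \tag{A7}
$$

For each $M$, a bounded number of points of $\mathcal G_{n,d}$ satisfy $\|\Delta\|\le Mn^{-1/2}$. Thus (A6) and (A7) show that $nQ_n(\hat S_d)=O_{\mathrm p}(1)$, so $\mathrm{VIC}(d)=pd\log n+O_{\mathrm p}(1)$.

For $k>d$, we have $\mathrm{VIC}(k)\ge p(d+1)\log n$. For $k<d$, we have $k\le p-3$ and $\|(I-P_{\hat S_k})P_0\|\ge1$. Part (i) then gives $\mathrm{VIC}(k)>n^{1/2}$ with probability tending to one. This proves (ii).

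*Part* (iii). Let $Q(S)=E_\theta\|\psi(S;\theta)\|^2$. A bounded function of a parameter in a compact set, continuous at each parameter value with probability one, has a continuous mean and obeys a uniform law of large numbers (Newey & McFadden, 1994, Lemma 2.4). With (A5), this shows that $Q$ is continuous and that $Q_n-Q=o_{\mathrm p}(1)$ uniformly on $\mathcal G_{n,k}$.

Suppose that $Q(S)=0$ and $k\le p-2$. For almost every $w$, the function $\Psi_{S_w}$ in (A4) vanishes on a set of positive measure, so $S_w$ is balanced. By Theorem 1, $S$ is sufficient. Hence $Q$ has a positive minimum when $k<d$, and has the unique zero $S_0$ when $k=d$.

Applying the argument for (ii) to the point of $\mathcal G_{n,d}$ nearest $S_0$ gives $nQ_n(\hat S_d)=O_{\mathrm p}(1)$. It follows that $\operatorname{pr}(\hat d=d)\to1$ and that $\hat S_d$ is consistent.

For the rate, we may assume $d\ge1$. As $S\to S_0$, every limit point $D$ of $\Delta/\|\Delta\|$ satisfies $\|D\|=1$ and $D=(I-P_0)DP_0$. We claim that, for all such $D$,

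$$
E_\theta\|L(S_0,D;\theta)\|^2>0. \tag{A8}
$$

Suppose otherwise, and consider the components of $L$ that correspond to linear monomials. For a unit vector $w\in S_0^\perp$, put $T=S_0+\operatorname{span}(w)$. For almost every $\omega\in(-1,1)$ and almost every $w$, the analytic function

$$
\xi\mapsto E\{\exp(\mathrm i\xi^{\mathrm T}X)\operatorname{var}(X\mid P_TX)D\nabla G_\omega(X)\}\qquad(\xi\in T)
$$

vanishes on a set of positive measure, and hence identically. Thus $\operatorname{var}(X\mid P_TX)D\nabla G_\omega(X)=0$ almost surely.

The null space of this variance matrix is $T$, and the columns of $D$ lie in $S_0^\perp$. Therefore $D\nabla G_\omega(X)$ is a multiple of $w$. Since $p-d\ge2$, we can use two nonparallel choices of $w$ to conclude that $D\nabla G_\omega=0$ on $\mathcal X$.

Let $b^{\mathrm T}$ be a nonzero row of $D$, so that $b\in S_0$. By convexity of $\mathcal X$, the function $G_\omega$ depends there only on the projection onto $S_0\cap b^\perp$. Analyticity in $\omega$ extends this property of $E\{\exp(\mathrm i\omega Y)\mid X\}$ to all real $\omega$. Then $S_0\cap b^\perp$ is sufficient, contradicting the minimality of $S_0$. This proves (A8).

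The uniform law of large numbers also applies to $\|L(S,D;\theta)\|^2$ over $S$ and $\|D\|=1$. By (A7), (A8) and continuity, there are $c,\eta>0$ such that, with probability tending to one,

$$
Q_n(S)^{1/2}\ge2c\|\Delta\|-N(S)-n^{-1/2}
$$

for all $S\in\mathcal G_{n,d}$ with $\|\Delta\|\le\eta$.

At most $C2^{jp^2}$ points of $\mathcal G_{n,d}$ have $\|\Delta\|\le2^{j+1}n^{-1/2}$. Taking $\kappa=p^2+1$ in (A6) gives

$$
\operatorname{pr}\{N(S)>c\|\Delta\|\text{ for some }S\in\mathcal G_{n,d}\text{ with }\|\Delta\|\ge2^Mn^{-1/2}\}\le C'\sum_{j\ge M}2^{-j},
$$

which tends to zero as $M\to\infty$. Outside these exceptional events, the value of $\Delta$ at $\hat S_d$ satisfies either $\|\Delta\|<2^Mn^{-1/2}$ or $c\|\Delta\|\le Q_n(\hat S_d)^{1/2}+n^{-1/2}$. Hence $\|P_{\hat S_d}-P_0\|=O_{\mathrm p}(n^{-1/2})$. ∎

## REFERENCES

ANTHONY, M. & BARTLETT, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge: Cambridge University Press.

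BIERENS, H. J. (1990). A consistent conditional moment test of functional form. *Econometrica* **58**, 1443–58.

BOWSHER, C. G. & VOLIOTIS, M. (2014). Mutual information and conditional mean prediction error. arXiv:1407.7165.

COOK, R. D. (1998). *Regression Graphics: Ideas for Studying Regressions through Graphics*. New York: Wiley.

COOK, R. D. & FORZANI, L. (2009). Likelihood-based sufficient dimension reduction. *J. Am. Statist. Assoc.* **104**, 197–208.

COOK, R. D. & WEISBERG, S. (1991). Discussion of 'Sliced inverse regression for dimension reduction'. *J. Am. Statist. Assoc.* **86**, 328–32.

CUESTA-ALBERTOS, J. A., FRAIMAN, R. & RANSFORD, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theor. Prob.* **20**, 201–9.

DAMIAN, A., LEE, J. D. & BRUNA, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

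DE LELLIS, C. & TOPPING, P. M. (2012). Almost-Schur lemma. *Calc. Var. Partial Diff. Equat.* **43**, 347–54.

FUKUMIZU, K., BACH, F. R. & JORDAN, M. I. (2009). Kernel dimension reduction in regression. *Ann. Statist.* **37**, 1871–905.

GE, Y., WANG, G. & XIA, C. (2013). On problems related to an inequality of Andrews, De Lellis, and Topping. *Int. Math. Res. Not.* **2013**, 4798–818.

GILBARG, D. & TRUDINGER, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer.

GOLSE, F., LIONS, P.-L., PERTHAME, B. & SENTIS, R. (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* **76**, 110–25.

HUANG, M.-Y. & CHIANG, C.-T. (2017). An effective semiparametric estimation approach for the sufficient dimension reduction model. *J. Am. Statist. Assoc.* **112**, 1296–310.

HULING, J. D. & YU, M. (2022). Sufficient dimension reduction for populations with structured heterogeneity. arXiv:2212.12394.

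KOSHEVOY, G. & MOSLER, K. (1998). Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli* **4**, 377–99.

LI, B. & WANG, S. (2007). On directional regression for dimension reduction. *J. Am. Statist. Assoc.* **102**, 997–1008.

LI, K. C. (1991). Sliced inverse regression for dimension reduction (with Discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

LI, K. C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *J. Am. Statist. Assoc.* **87**, 1025–39.

MA, Y. & ZHANG, X. (2015). A validated information criterion to determine the structural dimension in dimension reduction models. *Biometrika* **102**, 409–20.

MA, Y. & ZHU, L. P. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

NEWEY, W. K. & MCFADDEN, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, vol. 4, pp. 2111–245. Amsterdam: North-Holland.

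SCHNEIDER, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge: Cambridge University Press.

SCHNEIDER, R. & WEIL, W. (2008). *Stochastic and Integral Geometry*. Berlin: Springer.

TIMAN, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Oxford: Pergamon.

VAN DER VAART, A. W. & WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

VITALE, R. A. (1991). Expected absolute random determinants and zonoids. *Ann. Appl. Prob.* **1**, 293–300.

WANG, H. & XIA, Y. (2008). Sliced regression for dimension reduction. *J. Am. Statist. Assoc.* **103**, 811–21.

XIA, Y. (2007). A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.* **35**, 2654–90.

ZHU, Y. & ZENG, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Am. Statist. Assoc.* **101**, 1638–51.
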